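# ON THE DISTANCE FROM INDEPENDENCE OF A SHUFFLED TRAINING SEQUENCE, WITH APPLICATIONS TO PATTERN CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

This paper deals with learning a two-category decision rule from a dependent training sequence. Watanabe [14] studied a recursive kernel rule under a condition of unusual form, his Assumption 3. It requires that, given the whole past, the conditional density of the single observation lying $k$ steps ahead differ from its marginal density by at most $G_k$ everywhere. We ask what such dependence costs when any rule may be used. The answer comes from a more basic question: *how far is the training sequence from an independent sample once its order is forgotten?*

Suppose that the observations have a common density whose support has finite measure $M$, and that $G_1<\infty$. We assume no stationarity, Markov property or smoothness. The results are as follows.

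**(A)** After a random shuffle, the relative entropy of $n$ observations with respect to an independent sample is at most
$$C\Big(\log n+M\sum_{k\le n}G_k\log(en/k)\Big).$$
Before the shuffle it can be of order $n$. For patterns in the unit cube and $G_k=k^{-\gamma}$, the worst case has exact order $n^{1-\gamma}$ if $\gamma<1$, and $\log n$ if $\gamma>1$. A non-stationary example shows that the logarithm is needed even when $G_2=0$.

**(B)** Without looking at the data, one can select a random subsample of expected size of order $\varepsilon^2n/(1+M\sum_{k\le n}G_k)$ which, as an unordered set, is within $\varepsilon$ in total variation of an independent sample of Poisson size. If $\sum G_k<\infty$, this is a fixed fraction of the data.

**(C)** For patterns in the unit cube and $G_k=k^{-\gamma}$, consider the worst class of rules of Vapnik–Chervonenkis dimension $V$, where $2\le V\le n$. Its minimax excess error has order $V/n+n^{-\gamma}$ in the noise-free case ($\gamma\ne1$), and $\sqrt{V/n}+n^{-\gamma}$ in general ($\gamma\ne1/2$). Thus the cost of dependence is additive and does not involve $V$.

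The usual way to reach independence is to leave gaps between observations, as in Yu [15]. For $G_k=k^{-\gamma}$ this guarantees about $n^{\gamma/(1+\gamma)}$ nearly independent observations, and for geometric decay about $n/\log n$. Result (B) gives $n^{\min(\gamma,1)}$ (for $\gamma\neq1$) and $n$ respectively.

Under a weaker condition on a single future observation, Abélès, Clerico and Neu [1] obtain generalization bounds of order $n^{-\gamma/(1+2\gamma)}$. Deb and Mukherjee [4], Maurer [10], and Ziemann and Tu [16] avoid the loss caused by gaps for particular losses or function classes, under standard mixing conditions. Our comparison applies to every procedure, but it needs the bound on densities (Example 2).

The closest result known to us is that of de Bernardini, Gallesco and Popov [2]. For Markov chains on a compact space whose transition density is Hölder continuous and close to the invariant density, they bound the total variation distance between the unordered trajectory and an independent sample, uniformly in $n$. Han and Niles-Weed [8] treat the shuffling of independent observations with different laws.

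Section 2 states the assumptions, Section 3 contains the results and proofs, and Section 4 gives two examples. Section 5 records the ideas we have borrowed.

## § 2. Formulation and Assumptions.

Let $\mathcal Z=R^N\times\{\theta_1,\theta_2\}$, and let $\lambda$ be the product of Lebesgue measure and counting measure. Let $Z_t=(X_t,\Theta_t)$, $t\ge1$, be the training sequence. We write $E_u$ for conditional expectation given $Z_1,\dots,Z_u$, with $E_0=E$.

**ASSUMPTION 1.** Every $Z_t$ has the same density $p$, and $Z_t$ has a conditional density $q_t$ given $Z_1,\dots,Z_{t-1}$.

**ASSUMPTION 2.** There are integrable functions $g_1\ge g_2\ge\cdots\ge0$ such that, for almost every $z$,
$$|E_{t-k}\,q_t(z)-p(z)|\le g_k(z)\quad\text{a.s.},\qquad 1\le k\le t. \tag{2.1}$$

Here $E_{t-k}q_t$ is the conditional density of $Z_t$ given $Z_1,\dots,Z_{t-k}$. The set $\{p=0\}$ plays no role, and integrals with respect to $\lambda$ are taken over $\{p>0\}$. We put
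$$\Gamma_s=\sum_{k\le s}g_k,\qquad R_s=\sum_{k\le s}\frac{g_k}{\sqrt k},\qquad b_s=p+\min\Big\{\Gamma_s,\frac{R_s^2}{p}\Big\},\qquad B_s=\int b_s\,d\lambda . \tag{2.2}$$
Then $B_s\ge1$ and $b_s\le b_{s+1}\le b_{2s}\le4b_s$.

**REMARK.** Two cases are of special interest. Watanabe's condition, with a support of finite measure $M$ as in his Theorem 4, is $g_k=G_k1_{\{p>0\}}$. It gives
$$B_s\le1+M\sum_{k\le s}G_k. \tag{2.3}$$
The relative condition $g_k=G_kp$ is the $*$-mixing of Blum, Hanson and Koopmans [3], imposed from lag one. It needs no restriction on the support, and gives
$$B_s\le1+\Big(\sum_{k\le s}G_k/\sqrt k\Big)^2. \tag{2.4}$$
We write $\mathcal W(\gamma)$ and $\mathcal R(\gamma)$ for the families of sequences with patterns in $[0,1]^N$ that satisfy the first and the second condition respectively, with $G_k=k^{-\gamma}$, $\gamma>0$.

Let $\mathrm{KL}(\cdot\|\cdot)$ denote relative entropy, a random element standing for its law. For an independent uniform permutation $\varpi$ of $\{1,\dots,n\}$, put
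$$I_n=\mathrm{KL}\big((Z_{\varpi(1)},\dots,Z_{\varpi(n)})\,\big\|\,p^{\otimes n}\big). \tag{2.5}$$

Unordered samples are regarded as point processes. We write $\mathrm{Poi}(\mu)$ for the Poisson process with intensity $\mu$, and identify a density with its measure. Thus $\mathrm{Poi}(\nu p)$ is an independent sample from $p$ whose size is Poisson with mean $\nu$. The letter $C$ denotes absolute constants. Constants implied by $\asymp$ depend only on $\gamma$.

## § 3. Main results.

Assumptions 1 and 2 hold throughout. We first realize a block of observations as the part of a Poisson process lying under a random graph.

**LEMMA 1.** *Let $T=\{u_0+1,\dots,u_0+s\}$. Let $\eta$ be a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $d\lambda\,dy$, independent of $Z_1,\dots,Z_{u_0}$. One can construct from these a continuation $(Z_t)_{t\in T}$ with the correct law, and independent standard exponential variables $(\xi_t)_{t\in T}$, independent of all the $Z_t$, such that with*
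$$L(z)=\sum_{t\in T}\xi_tq_t(z)$$
*the following hold.*

*(a) The points of $\eta$ with $y\le L(z)$ project exactly onto the $Z_t$, $t\in T$.*

*(b) Given all the $Z_t$ and $\xi_t$, the other points form a Poisson process with intensity $d\lambda\,dy$ on $\{y>L(z)\}$.*

*(c) The points in (a) have mean measure $\Pr(L(z)\ge y)\,d\lambda\,dy$.*

**PROOF.** We use the following result of Popov and Teixeira [12, Proposition 4.1]. Let $q$ be a probability density, and let $\xi$ be the least number for which the graph of $\xi q$ meets $\eta$. Then it meets a single point, whose first coordinate $Z$ has density $q$, and $\xi$ is standard exponential and independent of $Z$. Moreover the other points, shifted by $(z,y)\mapsto(z,y-\xi q(z))$, form a copy of $\eta$ independent of $(Z,\xi)$.

Applying this successively with $q=q_t$ gives the construction, (a) and (b). For (c), subtract the mean measure of the points in (b) from that of $\eta$, on sets of finite measure. ∎

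**LEMMA 2.** *For almost every $z$, with norms taken over the probability space,*
$$\|L-sp\|_4\le C\big(\sqrt{sp\,b_s}+b_s\big), \tag{3.1}$$
$$\|L-sp\|_2\le\sqrt s\,(p+4R_s). \tag{3.2}$$

**PROOF.** Fix $z$ and drop the index $s$ from $\Gamma_s,R_s,b_s$. Put $x_t=q_t(z)-p(z)$ and $A_u=\sum_{t\in T,\,t>u}x_t$ for $u\ge u_0$. Sums over $t$ are restricted to $T$. By (2.1), $|E_uA_u|\le\Gamma$.

We have $A_u^2\le2\sum_{t>u}x_tA_{t-1}$, and $x_t$ is known at time $t-1$. Since $q_t\ge0$, we also have $E_u|x_t|\le2p+g_{t-u}$. Hence
$$E_uA_u^2\le2\Gamma(2sp+\Gamma). \tag{3.3}$$

For a second bound, write $A_u-E_uA_u=\sum_{1\le k<s}Y_k$, where
$$Y_k=\sum_{t>u+k}(E_{t-k}x_t-E_{t-k-1}x_t).$$
If $K$ is a power of two, orthogonality of martingale differences gives
$$\sum_{K\le k<2K}E_uY_k^2\le\sum_{t>u+K}E_u(E_{t-K}x_t)^2\le sg_K^2 .$$
Thus $\sum_{K\le k<2K}(E_uY_k^2)^{1/2}\le\sqrt{sK}\,g_K$. The sum of $\sqrt K g_K$ over powers of two $K\le s$ is at most $2R$, and $\Gamma\le\sqrt sR$. Therefore
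$$(E_uA_u^2)^{1/2}\le3\sqrt s\,R. \tag{3.4}$$

Use (3.3) if $\Gamma\le R^2/p$, and (3.4) otherwise. In both cases $E_uA_u^2\le\tau^2$ for all $u$, where $\tau=C(\sqrt{spb}+b)$. For $u>u_0$,
$$A_{u_0}-E_{u-1}A_{u_0}=A_u-E_{u-1}A_u,$$
so that $E_u(A_{u_0}-E_{u-1}A_{u_0})^2\le4\tau^2$. The martingale $(E_uA_{u_0})_{u\ge u_0}$ therefore has BMO norm at most $2\tau$. By the John–Nirenberg inequality [6], the $L^4$ norm of a martingale is at most a constant times its BMO norm. Hence $\|A_{u_0}\|_4\le C\tau$.

Now $L-sp=A_{u_0}+\sum_t(\xi_t-1)q_t$. Given the $Z_t$, the last sum has variance $Q=\sum_tq_t^2$ and fourth moment at most $9Q^2$. If $\Gamma\le R^2/p$, then $q_t\le p+g_1\le b$, and so $Q\le b(sp+A_{u_0})$. Otherwise $Q\le s(p+g_1)^2\le2spb$. In both cases $\|Q\|_2\le Cb(sp+b)$, which proves (3.1).

Inequality (3.2) follows from (3.4) and $Q\le s(p+R)^2$. ∎

For a finite point process $\Xi$ on $\mathcal Z$, put
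$$\Delta(\Xi)=\inf_\mu\mathrm{KL}(\Xi\,\|\,\mathrm{Poi}(\mu)),$$
the infimum being over finite measures. The next lemma bounds the cost of adding and removing points.

**LEMMA 3.** *(a) If $\Xi$ has finite mean measure $\mu_0$, the infimum is attained at $\mu_0$.*

*(b) If $\Xi$ is measurable with respect to a $\sigma$-field $\mathcal A$, $\Xi'$ is a finite point process, and $\mu'$ is a non-random finite measure, then*
$$\Delta(\Xi+\Xi')\le\Delta(\Xi)+E\,\mathrm{KL}\big(\mathrm{Law}(\Xi'\mid\mathcal A)\,\|\,\mathrm{Poi}(\mu')\big).$$

*(c) Let $\Xi$ be a simple point process on $\mathcal Z$ or on $\mathcal Z\times(0,\infty)$, and let $\Xi'$ be any finite random subset of it. Let $\mu$ be $\sigma$-finite, and let $\pi$ be a non-random function with values in $[0,1]$. Then $\mathrm{KL}(\Xi'\|\mathrm{Poi}(\pi\mu))$ and $\mathrm{KL}(\Xi-\Xi'\|\mathrm{Poi}((1-\pi)\mu))$ are both at most*
$$\mathrm{KL}(\Xi\|\mathrm{Poi}(\mu))+E\Big[\sum_{\Xi'}\log\frac1\pi+\sum_{\Xi-\Xi'}\log\frac1{1-\pi}\Big]. \tag{3.5}$$

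**PROOF.** (a) If $\mathrm{KL}(\Xi\|\mathrm{Poi}(\mu))$ is finite, then $f=d\mu_0/d\mu$ exists. The logarithm of $d\mathrm{Poi}(\mu_0)/d\mathrm{Poi}(\mu)$ at $\Xi$ is $\sum_\Xi\log f+\int(1-f)\,d\mu$. Its expectation is $\int(f\log f-f+1)\,d\mu\ge0$. Hence replacing $\mu$ by $\mu_0$ cannot increase the relative entropy.

(b) Compare $(\Xi,\Xi')$ with $\mathrm{Poi}(\mu)\otimes\mathrm{Poi}(\mu')$, using the chain rule and convexity. Then superpose the two components.

(c) Compare $(\Xi,\Xi')$ with the pair formed by a $\mathrm{Poi}(\mu)$ process and the subset that contains each of its points independently with probability $\pi$. In that pair, the subset and its complement are Poisson with the stated intensities.

Given $\Xi$, the set $\Xi'$ takes countably many values. Its conditional relative entropy is therefore at most the mean of minus the logarithm of its reference probability. This is the second term of (3.5), and the chain rule completes the proof. ∎

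We now divide the training sequence into blocks of decreasing length. Let $n\ge3$, and define $J\ge2$ by $2^J-1\le n<2^{J+1}-1$. Divide $\{1,\dots,n\}$ into consecutive blocks of lengths
$$s_1=n-2^{J-1}+1,\qquad s_j=2^{J-j}\quad(2\le j\le J). \tag{3.6}$$
Then $s_1\ge n/2$, $s_J=1$ and $2\le s_j/s_{j+1}\le6$.

**LEMMA 4.** *Let $0<a_1\le1$ and $a_j/2\le a_{j+1}\le a_j$. Retain each observation of block $j$ with probability $a_j$, using independent coins. Let $S$ be the set of retained observations and $\nu=\sum_ja_js_j$. Then*
$$\mathrm{KL}(S\,\|\,\mathrm{Poi}(\nu p))\le C\sum_{j=1}^Ja_jB_{s_j}. \tag{3.7}$$

**PROOF.** The idea is to draw each block from a stock of Poisson points slightly larger than the block needs. The unused points are still conditionally Poisson, and they are topped up to form the stock for the next block. The fluctuation of one block is thereby absorbed in a small change of the intensity of fresh points.

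Put $\kappa=25/24$, and define the functions
$$m_j=a_js_jp,\qquad c_j=a_jb_{s_j},\qquad d_j=\min\{m_j,\,c_j^2/m_j\},\qquad m_{J+1}=0 .$$
Then
$$\frac{m_j}{12}\le m_{j+1}\le\frac{m_j}2\ \text{ and }\ c_{j+1}\le c_j\quad(j<J),\qquad m_J\le c_J . \tag{3.8}$$

Let $S_j$ be the set retained from the first $j$ blocks. Put $\Xi_j=S_{j-1}+\Pi_j$, where $\Pi_j$ is $\mathrm{Poi}(\kappa m_j)$ and independent of $S_{j-1}$. Thus $\Delta(\Xi_1)=0$ and $\Xi_{J+1}=S$. We shall prove that
$$\Delta(\Xi_{j+1})\le\Delta(\Xi_j)+C\int(c_j+jd_j)\,d\lambda . \tag{3.9}$$
Fix $j$, and write $m,m',c,d$ for $m_j,m_{j+1},c_j,d_j$.

*The coupling.* Generate block $j$ by Lemma 1, with $\eta$ independent of the earlier observations and their coins. Toss an independent coin with success probability $a_j$ for every point of $\eta$. Let $\eta'$ be the image of the retained points under $(z,y)\mapsto(z,a_jy)$. Then $\eta'$ is again Poisson with intensity $d\lambda\,dy$, and is independent of $S_{j-1}$.

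Put $\Lambda=a_jL$. The points of $\eta'$ with $y\le\Lambda(z)$ project onto $S_j-S_{j-1}$. Let $\mathcal G$ be generated by the observations of the first $j$ blocks, their coins, and the $\xi_t$. Given $\mathcal G$, the other points of $\eta'$ are Poisson on $\{y>\Lambda(z)\}$. In particular, Lemma 1(c) holds for $\eta'$ and $\Lambda$. By (3.1),
$$E\Lambda=m,\qquad\|\Lambda-m\|_4\le C(\sqrt{mc}+c). \tag{3.10}$$

Define $\Pi_j,O,U,W$ as the projections on $\mathcal Z$ of the points of $\eta'$ in the following regions:
$$\Pi_j:\ y\le\kappa m,\qquad O:\ \kappa m<y\le\Lambda,$$
$$U:\ \Lambda<y\le\kappa m,\qquad W:\ \Lambda+\kappa m'<y\le\kappa m .$$
Then $\Xi_j+O=S_j+U$ and $W\subset U$. Put $\ell=(\kappa m-\Lambda)_+$. Given $\mathcal G$, the process $U-W$ is Poisson with intensity $\min(\ell,\kappa m')$.

Given everything constructed so far, let $F$ be Poisson with intensity $w=(\kappa m'-\ell)_+$. Then, given $\mathcal G$, the process $U-W+F$ is $\mathrm{Poi}(\kappa m')$, and so it is independent of $S_j$. Consequently
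$$\Xi_j+O-W+F\quad\text{has the law of}\quad\Xi_{j+1}. \tag{3.11}$$
We estimate the three operations in turn.

*Adding $O$.* The part of $\eta'$ above $\kappa m$ is Poisson and independent of $\Xi_j$. Apply Lemma 3(c) to it, conditionally on $\Xi_j$, with the subset $\{y\le\Lambda\}$ and with $\pi(z,y)=\Pr(\Lambda(z)\ge y)$. This $\pi$ is integrable by (3.10). After projection, Lemmas 3(b) and 1(c) show that $\Delta$ increases by at most
$$\int\!\!\int_{\kappa m}^\infty\Big[\pi\log\frac1\pi+(1-\pi)\log\frac1{1-\pi}\Big]dy\,d\lambda\le2\int\!\!\int_{\kappa m}^\infty\sqrt\pi\,dy\,d\lambda .$$
For $y>\kappa m$ we have $y-m>y/25$. Hence (3.10) gives
$$\sqrt\pi\le\min\{1,\ C(mc+c^2)/y^2\}.$$
If $m\ge c$, the inner integral is at most $Cc$ by the second bound. If $m<c$, the same estimate follows by splitting the integral at $y=c$. The increase is therefore at most $C\int c\,d\lambda$.

*Removing $W$.* By (3.8), the mean density of $S_j+U$ is at most $\sum_im_i+\kappa m\le4m_1$. The mean density of $W$ is $E(\kappa m-\kappa m'-\Lambda)_+$, and we claim that it is at most $Cd$.

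If $m\le c$, the claim is clear since $d=m$. If $m>c$, then $j<J$ and $\kappa m-\kappa m'\le23m/24$. The mean density is then at most
$$m\Pr(|\Lambda-m|\ge m/24)\le Cc^2/m=Cd .$$

Apply Lemma 3(c) with $\pi=d/(2m_1)\le1/2$, and use $-\log(1-\pi)\le2\pi$. The increase of $\Delta$ is at most
$$C\int d\,\log(2m_1/d)\,d\lambda\le C\int(jd+c)\,d\lambda,$$
because $m_1/m\le12^{j-1}$ and $d\log(m/d)\le2c$.

*Adding $F$.* If $j=J$, then $F$ is empty. Otherwise put $v=\kappa m'-m/24$, so that $v\ge m/24$. The intensity $w$ is a $1$-Lipschitz function of $\Lambda$ which equals $v$ at $\Lambda=m$. Also $0\le v,w\le m$. By Lemma 3(b), the increase of $\Delta$ is at most
$$E\int\Big(w\log\frac wv-w+v\Big)d\lambda\le E\int\frac{(w-v)^2}{v}\,d\lambda\le24\int\frac{\min\{E(\Lambda-m)^2,\,m^2\}}{m}\,d\lambda .$$
By (3.10), this is at most $C\int c\,d\lambda$. Together with (3.11), the three estimates prove (3.9).

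Finally, (3.8) gives
$$\sum_jjd_j=\sum_i\sum_{j\ge i}d_j\le\sum_i\sum_{j\ge i}\min\{m_j,\,c_i^2/m_j\}\le4\sum_ic_i .$$
Summing (3.9), we obtain $\Delta(S)\le C\sum_ja_jB_{s_j}$. The mean density of $S$ is $\nu p$, so Lemma 3(a) yields (3.7). ∎

Two choices of the $a_j$ give the first two theorems.

**THEOREM 1.** *Under Assumptions 1 and 2, for $n\ge3$,*
$$I_n\le C\sum_{s=1}^n\frac{B_s}{s}. \tag{3.12}$$

**PROOF.** Take $a_j=1$. Then $S$ has exactly $n$ points, and
$$\mathrm{KL}(S\|\mathrm{Poi}(np))=I_n-\log(e^{-n}n^n/n!)\ge I_n .$$
For $s_j/2<s\le s_j$ we have $B_{s_j}\le4B_s$. These ranges of $s$ are disjoint, and on each of them $\sum1/s\ge1/2$. Hence $\sum_jB_{s_j}\le8\sum_{s\le n}B_s/s$, and Lemma 4 applies. ∎

Inserting (2.3) gives the bound in (A).

**THEOREM 2.** *Under Assumptions 1 and 2, let $n\ge3$ and $0<a\le1$. Retain each observation of block $j$ in (3.6) independently with probability $a2^{1-j}$. Then the retained set $S$ has expected size $\nu\in[an/2,\,an]$, and*
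$$\mathrm{KL}(S\,\|\,\mathrm{Poi}(\nu p))\le C\,aB_n . \tag{3.13}$$
*In particular, the total variation distance between the two laws is at most $\sqrt{CaB_n}$.*

**PROOF.** Use Lemma 4, the bound $B_{s_j}\le B_n$, and Pinsker's inequality. ∎

Choosing $a$ of order $\varepsilon^2/(1+M\sum_{k\le n}G_k)$ gives (B). Next we examine the sharpness of these bounds.

**THEOREM 3.** *(i) For every density $p$, every $0<\varepsilon\le1$ and every $n\ge4$, there is a training sequence satisfying Assumptions 1 and 2 with $g_1=\varepsilon p$ and $g_2=0$, for which $I_n\ge\varepsilon^2(\log n)/C$.*

*(ii) As $n\to\infty$,*
$$\sup_{\mathcal W(\gamma)}I_n\asymp\begin{cases}n^{1-\gamma},&\gamma<1,\\ \log n,&\gamma>1,\end{cases}\qquad\qquad\sup_{\mathcal R(\gamma)}I_n\asymp\begin{cases}n^{1-2\gamma},&\gamma<1/2,\\ \log n,&\gamma>1/2.\end{cases}$$

**PROOF.** (i) Since the law $p$ has no atoms, there are functions $\sigma_1,\sigma_2,\dots$ on $\mathcal Z$ which are independent fair signs under $p$. For $1\le j\le\lfloor\log_2n\rfloor-1$, put
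$$n_j=n-2^{j+1},\qquad\omega_j=2^{-j/2},\qquad Y^j_t=\sum_{u\le t}\sigma_j(Z_u).$$
Divide each of the disjoint windows $(n_j,\,n_j+2^j]$ into consecutive pairs of instants. If $t$ is the second instant of a pair in window $j$, and if $\cos(\omega_jY^j_{n_j})>0$, set
$$q_t(z)=p(z)\big(1+\varepsilon\sigma_j(Z_{t-1})\sigma_j(z)\big).$$
In all other cases set $q_t=p$. The first observation of each pair has conditional density $p$, so $E_{t-2}q_t=p$ for $t\geq2$. The assumptions therefore hold as stated.

Fix $j$, and write $\omega=\omega_j$ and $Y=Y^j_{n_j}$. Outside window $j$, the sign $\sigma_j(Z_t)$ is fair given the past. The sum of the signs of a modified pair has characteristic function $\cos^2\omega-\varepsilon\sin^2\omega$ at $\omega$. Hence $E\cos(\omega Y^j_n)$ is smaller than it is for an independent sample by
$$E(\cos\omega Y)_+\cdot(\cos\omega)^{2^{j+1}}\cdot\Big[1-(1-\varepsilon\tan^2\omega)^{2^{j-1}}\Big]. \tag{3.14}$$

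The variable $Y$ is a sum of independent fair signs, and $2\omega<\pi/2$. Thus $E\cos\omega Y\ge0$ and $E\cos2\omega Y\ge0$, which gives
$$E(\cos\omega Y)_+\ge\tfrac12E\cos^2\omega Y\ge\tfrac14 .$$
The second factor of (3.14) is at least $1/4$, and the third is at least $1-e^{-\varepsilon/2}\ge\varepsilon/3$. By Pinsker's inequality, the relative entropy of $Y^j_n$ with respect to its law under $p^{\otimes n}$ is at least $\frac12(\varepsilon/48)^2$.

The statistics $Y^j_n$ are symmetric functions of the sample, and they are independent under $p^{\otimes n}$. Hence $I_n$ is at least the sum of their relative entropies. This proves (i).

(ii) The upper bounds follow from (3.12), (2.3) and (2.4). The logarithmic lower bounds follow from (i) with $p$ uniform.

For the other lower bounds, take two densities $p_0,p_1$ and put $p=(p_0+p_1)/2$. Choose one of them by a fair coin and draw $Z_1,\dots,Z_n$ independently from it. Draw all later observations independently from $p$. Then (2.1) holds with $g_k=|p_1-p_0|/2$ for $k\le n$, and $g_k=0$ for $k>n$. The sample is exchangeable, with density at least $\frac12p_i^{\otimes n}$ for $i=0,1$. Hence
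$$I_n\ge\frac n2\big(\mathrm{KL}(p_0\|p)+\mathrm{KL}(p_1\|p)\big)-\log2 . \tag{3.15}$$

For $\mathcal R(\gamma)$, take $p$ uniform and $p_0,p_1=p\,(1\mp n^{-\gamma}\sigma_1)$. Both relative entropies are at least $n^{-2\gamma}/2$.

For $\mathcal W(\gamma)$, let $A\subset[0,1]^N$ have volume between $1/3$ and $1/2$, and let $\theta$ be either category. Let $f_0$ and $f_1$ be the uniform densities on $([0,1]^N\setminus A)\times\{\theta_1\}$ and on $A\times\{\theta\}$. Put
$$\delta=n^{-\gamma}/3,\qquad p_0=f_0,\qquad p_1=(1-2\delta)f_0+2\delta f_1 . \tag{3.16}$$
Then $|p_1-p_0|/2\le n^{-\gamma}$ and $\mathrm{KL}(p_0\|p)\ge\delta$. In both cases (3.15) gives the assertion. ∎

**REMARK.** In the example (3.16), with probability at least $1/2$ none of the first $n$ patterns falls in $A$. A $\mathrm{Poi}(\nu p)$ sample avoids $A$ with probability $e^{-\nu\delta}$. So no subsample is within $1/4$ of $\mathrm{Poi}(\nu p)$ in total variation unless $\nu\le3n^\gamma\log4$. For $\gamma<1$, Theorem 2 attains this order.

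We turn to classification. The following theorem transfers a guarantee proved for independent samples, whatever the procedure.

**THEOREM 4.** *Let Assumptions 1 and 2 hold, and let $n\ge3$ and $k=\lceil n/4\rceil$. Suppose that a procedure applied to $k$ independent observations from $p$ incurs a loss $\mathcal E\in[0,1]$ with*
$$\Pr(\mathcal E>\psi(x))\le e^{-x}\qquad(x\ge0),$$
*where $\psi\ge0$ is continuous, concave and nondecreasing. Form $S$ as in Theorem 2 with $a=1$, shuffle it, and apply the procedure to its first $k$ elements, acting arbitrarily if $|S|<k$. Then*
$$E\,\mathcal E\le\psi(CB_n)+e^{-n/16}. \tag{3.17}$$

**PROOF.** Put $Y=\inf\{x\ge0:\mathcal E\le\psi(x)\}$ if $|S|\ge k$, and $Y=0$ otherwise. If $S$ were $\mathrm{Poi}(\nu p)$, we would have $\Pr(Y>x)\le e^{-x}$, and hence $Ee^{Y/2}\le2$. The variational inequality for relative entropy and (3.13) therefore give, under the true law,
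$$EY\le2\,\mathrm{KL}(S\|\mathrm{Poi}(\nu p))+2\log2\le CB_n .$$
The size $|S|$ is a sum of independent Bernoulli variables with mean at least $n/2$. Chernoff's bound gives $\Pr(|S|<k)\le e^{-n/16}$, and Jensen's inequality yields (3.17). ∎

As in [14], the error $e(h)$ of a rule $h$ is its probability of misclassification under the marginal density $p$. Let $\mathcal H$ be a countable class of rules with Vapnik–Chervonenkis dimension $V\ge1$. The excess error of $h$ is $e(h)-\inf_{\mathcal H}e$. We call the problem noise-free if some rule in $\mathcal H$ has error zero.

**THEOREM 5.** *(i) Under Assumptions 1 and 2, with $n\ge3$, there are procedures depending only on $\mathcal H$ and $n$ whose expected excess errors are at most*
$$C\,\frac{V+B_n}{n}\quad\text{in the noise-free case},\qquad C\,\frac{\sqrt V+\int R_n\,d\lambda}{\sqrt n}\quad\text{in general}.$$

*(ii) Let $2\le V\le n$, $n\geq3$, and let $\mathcal H$ consist of the rules that are constant on each of $V$ slabs of equal volume partitioning $[0,1]^N$. Over $\mathcal W(\gamma)$, the minimax expected excess error is*
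$$\asymp\frac Vn+n^{-\gamma}\quad\text{in the noise-free case, if }\gamma\ne1,$$
$$\asymp\sqrt{\frac Vn}+n^{-\gamma}\quad\text{in general, if }\gamma\ne\tfrac12 .$$

**PROOF.** (i) In the noise-free case, Hanneke [9] gives a procedure whose error from $k$ independent observations exceeds $C(V+x)/k$ with probability at most $e^{-x}$. Apply Theorem 4.

In general, minimize the empirical error over $\mathcal H$. Apply Lemma 1 to the whole sample, and let $\Pi$ be the projection of the points of $\eta$ with $y\le np(z)$. By Lemma 1(c) and (3.2), the symmetric difference between $\Pi$ and the sample has expected size
$$\int E|L-np|\,d\lambda\le\sqrt n\Big(1+4\int R_n\,d\lambda\Big).$$

For $k$ independent observations, the expected maximal deviation over $\mathcal H$ of the number of errors from its mean is at most $C\sqrt{Vk}$ [13, §§ 2.6, 2.14]. Condition on $|\Pi|$, and note that $E\big||\Pi|-n\big|\le\sqrt n$. It follows that the expected maximal deviation of the number of errors on $\Pi$ from $ne(h)$ is at most $C\sqrt{Vn}$. The excess error of the empirical minimizer is at most twice the maximal deviation of the empirical error, and the bound follows.

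(ii) The upper bounds follow from (i), since $M\le2$. The lower bounds of orders $V/n$ and $\sqrt{V/n}$ hold already for independent samples on $V$ points [5, Chapter 14]. They carry over by spreading each point uniformly on a slab.

Finally, use (3.16) with $A$ a union of $\lfloor V/2\rfloor$ slabs. Both choices of $\theta$ give noise-free problems. With probability $1/2$ the coin selects $p_0$, and the law of the sample then does not depend on $\theta$. For any rule, the errors under the two choices of $\theta$ sum to at least $\delta$. Hence, for one choice, the expected error is at least $\delta/4=n^{-\gamma}/12$. ∎

**REMARK.** We have not determined the exact orders at the exponents excluded from Theorems 3 and 5. The sequences giving the lower bounds depend on $n$, and we do not know whether the logarithm in Theorem 3(i) can occur for stationary sequences. Drifting marginal densities, which [14] allows, are not treated here.

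## § 4. Examples.

**EXAMPLE 1.** Let $(Z_t)$ be a stationary Markov chain whose transition density satisfies $r(z'\mid z)\le\bar r(z')$, with $\bar r$ integrable. Let $\phi_k$ be the supremum over starting points of the total variation distance between the $k$-step law and $p$, and put $\phi_0=1$.

Integrating $r(z'\mid\cdot)$ against the difference of the $(k-1)$-step law and $p$ shows that (2.1) holds with $g_k=\phi_{k-1}\bar r$. If the chain is uniformly ergodic, then
$$B_n\le B=1+\|\bar r\|_1\sum_{k\ge0}\phi_k<\infty .$$
Hence $I_n\le CB\log n$, with no continuity of $r$ and no closeness of $r$ to $p$. In contrast, the relative entropy of the ordered sample is $n-1$ times the mutual information of $Z_1$ and $Z_2$.

By Theorem 2, a subsample of expected size of order $\varepsilon^2n/B$ is within $\varepsilon$ of an independent one. Every probability statement about a rule trained on an independent sample of that Poisson size holds for the shuffled subsample, up to $\varepsilon$. This includes the recursive kernel rule of [14].

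**EXAMPLE 2.** The bound on densities cannot be replaced by a bound on probabilities. Let $Z_{t+1}=Z_t$ with probability $1/2$, and otherwise let $Z_{t+1}$ be a fresh draw from $p$. Then $\phi_k=2^{-k}$. But the sample contains ties with positive probability, whereas an independent sample almost surely has none. Thus $I_n=\infty$ for every $n\ge2$.

## § 5. Acknowledgement.

Lemma 1 is the soft local time construction of [12]. Absorbing the fluctuation of a soft local time in a change of density of independent points is an idea used in [2] for Markov chains. The proof of (3.4) follows McLeish [11], and (3.3) is a pointwise form of the covariance estimate in Lemma 4 of [14]. The example in Theorem 3(i) was suggested by the localization of random walks through control of their variance [7].
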